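# Improving Balanced Off-Policy Evaluation for Pricing by a Sharp Logarithmic Factor in the Worst Case

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how accurately a personalized pricing policy can be evaluated from logged prices and binary purchases when propensities are unknown. As in Elmachtoub, Gupta and Zhao (2023), revenue lies between zero and the price, and within distance $\Gamma$ of a reference function in a reproducing kernel Hilbert space. We take the kernel and prices to be bounded by one, and the inverse propensity weights to have second moment at most $\chi$. Balanced weights then have worst-case mean squared error of order $\min\{1,\chi\Gamma^2/n\}$. We prove that, for i.i.d. customers and all $n\ge1$ and $\Gamma,\chi\ge2$, the best guarantee valid for every such kernel is of order
$$\min\Big\{1,\ \frac{\chi\Gamma^2}{n\log\Gamma}\Big\}.$$
It is attained by weights that do not use the purchases and take $O(n^3)$ operations to compute. No estimator achieves the logarithmic improvement if the features are instead fixed and worst-case, or if the bound on revenue is dropped.

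## 1 INTRODUCTION

A firm considering a new pricing policy often has records of past offers and purchases, but not the probabilities with which those offers were made. Balanced policy evaluation (Kallus, 2018) does not need these probabilities. It reweights the records to minimize the worst-case error over a set of plausible revenue functions. Elmachtoub, Gupta and Zhao (2023), henceforth EGZ, adapt the method to binary demand. Their set is a ball of radius $\Gamma$ in a reproducing kernel Hilbert space (RKHS), intersected with the constraint that revenue lies between zero and the price.

EGZ prove a mean squared error (MSE) of $O_p(1/n)$ under overlap. For any kernel bounded by one, their argument gives $O(\chi\Gamma^2/n)$, where $\chi$ bounds the second moment of the inverse propensity weights. With known propensities, inverse propensity weighting achieves $O(\chi/n)$. The factor $\Gamma^2$ is therefore what the method pays for not knowing the policies. We determine how much of this factor is necessary.

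There are reasons to expect that all of it is. Conditional on the design, minimax linear estimators are nearly optimal over convex classes, both for Gaussian responses (Donoho, 1994) and for discrete ones (Juditsky and Nemirovski, 2009). Under regularity conditions, kernel balancing is asymptotically efficient (Hirshberg et al., 2019), and kernel regression matches local lower bounds that allow the logging policy to be known (Mou et al., 2023).

On the other hand, polynomial approximation can make $n$ discrete observations as useful as $n\log n$ (Wu and Yang, 2019). Ma et al. (2021) apply this idea to finitely many actions. For treatment effects with $d$ covariate categories and strict overlap, Zeng et al. (2024) prove a lower bound of order $1/n+d^2/(n\log n)^2$ when $d\lesssim n\log n$, and Tan and Syrgkanis (2026) report a matching estimator. These estimators work one category at a time. Related bias corrections exist for continuous features under conditions on their distribution (Robins et al., 2008; Kong and Valiant, 2018).

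We show that, for i.i.d. customers, the necessary factor in the worst case over kernels is $\Gamma^2/\log\Gamma$. This goes beyond the discrete results in three respects. *(i)* The upper bound holds for every bounded kernel and every feature distribution, with no condition on eigenvalues or eigenfunctions. *(ii)* It needs only a second moment of the inverse propensity weights, and its dependence on $\chi$ is sharp. Under such weak overlap, the improvement exists only because revenue is bounded by the price. *(iii)* It covers every radius $\Gamma\ge2$, including a radius that stays fixed as $n$ grows. The gain is $\log\Gamma$ rather than $\log n$.

Our main lower bound adapts the moment-matching method of the works above. The estimator and its analysis are the main new ingredients.

**Paper Outline:** Section 2 gives the model, and Section 3 determines the worst-case error of balanced weights. Section 4 describes our estimator. Section 5 states the main results, and Section 6 concludes. Proofs are in the appendices.

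## 2 NOTATION AND MODEL

Customer $i\in[n]$ has features $x_i$. A logged price $P_i\sim g_0(\cdot,x_i)$ and a target price $P_{n+i}\sim g_1(\cdot,x_i)$ are drawn independently. Prices lie in $[0,1]$ and may be discrete or continuous. We write $Z_i=(x_i,P_i)$ and $Z_i'=(x_i,P_{n+i})$, and call these $2n$ points the *design*.

Given the design, the purchases $D_i\in\{0,1\}$ are independent, with $\mathbb E[P_iD_i\mid\text{design}]=r(Z_i)$. Thus the revenue function satisfies $0\le r(x,p)\le p$. We estimate
$$\mathcal R=\frac1n\sum_{i=1}^n r(Z_i').$$

A reference function $\hat r$ with $0\le\hat r(x,p)\le p$ is given. Put $\Delta=r-\hat r$ and $Y_i=P_iD_i-\hat r(Z_i)$, so that $|\Delta|\le1$ and $|Y_i|\le1$. A weighted estimator has the form
$$\hat{\mathcal R}(w)=\frac1n\sum_{i=1}^n w_iY_i+\frac1n\sum_{i=1}^n\hat r(Z_i').$$
Following EGZ, we call the weights *honest* if they depend on the data only through the design.

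**Assumption 1 (Bounded Kernel).** $K$ is a measurable kernel with $K(z,z)\le1$ and separable RKHS $\mathcal H$, and $\|\Delta\|_{\mathcal H}\le\Gamma$.

**Assumption 2 (Overlap).** The target policy is absolutely continuous with respect to the logging policy, and $W=g_1/g_0$ satisfies $\frac1n\sum_i\mathbb E\,W(Z_i)^2\le\chi$.

**Assumption 3 (Random Customers).** The features are i.i.d. from an unknown distribution.

When prices are bounded away from zero, Assumption 2 is equivalent, up to constants, to the condition on $\mathbb E(W(Z_i)P_i)^2$ in Theorem 1 of EGZ. Their theory treats the features as fixed, while their experiments sample them. We cover both cases.

An estimator may use the data and $(K,\hat r,\Gamma,\chi)$, but it does not know $g_0$ or $g_1$. Its MSE averages over both the design and the purchases. Throughout, $\Gamma\ge2$, $\chi\ge2$ and $\phi(z)=K(z,\cdot)$. The letters $c,C$ denote positive absolute constants.

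## 3 PROPERTIES OF BALANCED WEIGHTS

Given the design, honest weights have
$$\mathrm{Bias}=\frac1n\sum_i\big(w_i\Delta(Z_i)-\Delta(Z_i')\big),\qquad \mathrm{Var}=\frac1{n^2}\sum_iw_i^2\,r(Z_i)\big(P_i-r(Z_i)\big).$$
The weights $w^{MSE}$ of EGZ minimize the maximum of $\mathrm{Bias}^2+\mathrm{Var}$. The maximum is over all $\Delta$ with $\|\Delta\|_{\mathcal H}\le\hat\Gamma$ and $0\le\hat r+\Delta\le p$ on the design. Their weights $w^B$ use the same set and the objective
$$\mathrm{Bias}+\sqrt{2\,\mathrm{Var}\log(1/\epsilon)}+\frac{\log(1/\epsilon)}{3n}\max_i|w_i|P_i .$$
Stated this way, neither definition requires an invertible Gram matrix.

**Proposition 1 (Error of Balanced Weights).**

*i) Under Assumptions 1 and 2, with fixed or i.i.d. features and $\hat\Gamma=\Gamma$, the MSE of $\hat{\mathcal R}(w^{MSE})$ is at most $\min\{1,4\chi\Gamma^2/n\}$.*

*ii) For every $n,\Gamma,\chi$, there is an instance satisfying Assumptions 1–3 on which both $\hat{\mathcal R}(w^{MSE})$ and $\hat{\mathcal R}(w^B)$ have MSE at least $c\min\{1,\chi\Gamma^2/n\}$, for every fixed $\hat\Gamma$.*

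Part i) is the argument of EGZ with its constants retained. Part ii) shows that a better guarantee requires different weights. (See Appendix A for the proof.)

## 4 AN EXTRAPOLATION APPROACH FOR OFF-POLICY EVALUATION IN PRICING

If $n<16$ or $\Gamma>n$, we use zero weights. Otherwise, take four disjoint folds $I_1,\dots,I_4$ of size $m=\lfloor n/4\rfloor$, and set
$$k=1+\frac{\log\Gamma}{12},\qquad \beta=\frac km,\qquad L=\Gamma^{-1/12}\sqrt{m\chi},\qquad \tau=\sqrt{\frac{\chi}{m\Gamma}}.$$
Then $\beta\le1/2$, $L\ge1$ and $\tau\ge c/m$. The step size $\alpha\in(0,1/2]$ is an absolute constant, fixed in Lemma 5.

**Step 1 (Ridge regression).** Define
$$Q=\Big(I+\sum_{i\in I_1}\phi(Z_i)\otimes\phi(Z_i)\Big)^{-1},\qquad \kappa(z,z')=\langle\phi(z),Q\phi(z')\rangle_{\mathcal H},\qquad \hat\Delta=\sum_{i\in I_1}Y_i\,\kappa(\cdot,Z_i).$$

**Step 2 (Trimming).** Define
$$\hat s(z)=\frac1m\sum_{i\in I_2}\kappa(z,Z_i')^2,\qquad \rho(z)=\mathbf 1\{\hat s(z)\le\tau\}.$$
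At target points with $\rho=0$, we will simply use the reference revenue.

**Step 3 (Weight function).** Label the customers of $I_3$ by $j=1,\dots,m$, and let $v_0=0$. Put
$$y_j=v_{j-1}+\beta\sum_{i<j}v_i,\qquad a_j=1+\beta(j-1),\qquad \omega_j=\beta e^{-\beta j}.$$
Define the function $v_j$ pointwise as the unique real solution of
$$v_j+\frac{\omega_j}{L^2}v_j^3=v_{j-1}-\alpha\Big[y_j(Z_j)\,\kappa(\cdot,Z_j)-a_j\,\rho(Z_j')\,\kappa(\cdot,Z_j')\Big].\tag{1}$$
Let $\bar v=\frac1m\sum_{j=1}^m v_j$.

**Step 4 (Estimate).** Return $\frac1n\sum_i\hat r(Z_i')+\hat\theta$, where
$$\hat\theta=\frac1m\sum_{i\in I_4}\Big[\rho(Z_i')\hat\Delta(Z_i')+\bar v(Z_i)\big(Y_i-\hat\Delta(Z_i)\big)\Big].$$

The quantity $\hat\theta$ is linear in the $Y_i$, with coefficients determined by the design. The estimator is therefore $\hat{\mathcal R}(w^E)$ for honest weights $w^E$. All functions are needed only on the design. Step 1 takes $O(n^3)$ arithmetic operations, and the remaining steps take $O(n^2)$ operations and scalar cubic solves.

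**Remark 1 (Intuition).** With the bracket replaced by its mean, (1) is a primal-dual iteration for the population balance equation, in the spirit of Chambolle and Pock (2011). Its average reaches squared imbalance of order $\chi/(nk)$, while sampling noise grows by a factor $e^{O(k)}$. Outcome noise starts at order $\chi/n$ rather than $\chi\Gamma^2/n$, which leaves room for $k\asymp\log\Gamma$.

Two further problems arise. The amplified noise might concentrate where the regression error is large, and the cubic term prevents this. The cubic term in turn conflicts with very large values of $W$. Step 2 makes their contribution negligible without having to locate them.

## 5 THEORETICAL RESULTS

### 5.1 Minimax Mean Squared Error

Our first result improves on Proposition 1 i) for every kernel. (See Appendix B for the proof.)

**Theorem 1 (Upper Bound).** *Under Assumptions 1–3,*
$$\mathbb E\big(\hat{\mathcal R}(w^E)-\mathcal R\big)^2\le C\min\Big\{1,\frac{\chi\Gamma^2}{n\log\Gamma}\Big\}.$$

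No further improvement holds uniformly over kernels, even for estimators that are nonlinear in the purchases. (See Appendix C for the proof.)

**Theorem 2 (Lower Bound).** *For every $n,\Gamma,\chi$, there are a kernel and a reference function such that every estimator has MSE at least*
$$c\min\Big\{1,\frac{\chi\Gamma^2}{n\log\Gamma}\Big\}$$
*on some instance satisfying Assumptions 1–3. These instances have two prices, demand that is nonincreasing in price, and $W\le\chi$.*

One consequence is that a linear revenue model can be evaluated with fewer customers than parameters, whatever the covariance of its features.

**Corollary 1 (Linear Models).** *Suppose Assumptions 2 and 3 hold and $\Delta$ lies in a known $d$-dimensional space of bounded measurable functions, $d\ge4$. Then some honest weights have MSE at most $C\chi d/(n\log d)$. Conversely, for all large $d$ there is such a space for which every estimator has worst-case MSE at least $c$ whenever $n\le c\chi d/\log d$.*

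### 5.2 What the Improvement Requires

First, the customers must be random. In the fixed-design model, the guarantee of EGZ is optimal up to a constant. (See Appendix D for the proofs of both propositions below.)

**Proposition 2 (Fixed Features).** *For every $n,\Gamma,\chi$, there are fixed features, a kernel and a reference function such that every estimator has MSE at least $c\min\{1,\chi\Gamma^2/n\}$ on some instance satisfying Assumptions 1 and 2.*

Second, honest weights must be much more variable than the true inverse propensity weights.

**Proposition 3 (Stable Weights).** *Fix $\Gamma,\chi$ and $B\ge2$. For all large $n$, there are a kernel and a reference function with the following property. Any honest weights satisfying $\mathbb E\big[\frac1n\sum_iw_i^2\big]\le B\chi$ throughout Assumptions 1–3 have worst-case MSE at least $c\chi\Gamma^2/(n\log B)$.*

Third, revenue must be bounded.

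**Remark 2 (Unbounded Revenue).** Suppose $\Delta$ may be any element of the RKHS ball, and that $Y_i=\Delta(Z_i)$ is observed without noise. Take one feature value, two prices, and $K(z,z')=\mathbf 1\{z=z'\}$. Let the second price have logging probability $1/(2n)$ and target probability $q=\min\{1,\sqrt{\chi/(4n)}\}$. Then $\mathbb EW^2\le\chi/2+1\le\chi$.

Let $\Delta=\pm\Gamma$ at the second price and $\Delta=0$ at the first. With probability at least $1/2$, independently of the target prices, the second price is never logged. Hence, for one of the two signs, any estimator has MSE at least $\Gamma^2q^2/2=\min\{\Gamma^2/2,\ \chi\Gamma^2/(8n)\}$.

## 6 CONCLUSION

Under second-moment overlap, the kernel-uniform MSE guarantee for balanced evaluation of pricing policies is optimal for fixed features. For i.i.d. customers it can be improved by a factor of order $\log\Gamma$, and by no more.

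These are worst-case statements. The kernels in our lower bounds depend on $n$, and a particular kernel may permit a smaller error. Our guarantee averages over the design and takes $\Gamma$ and $\chi$ as inputs. We have not optimized its constants, and we make no claim about performance at practical sample sizes. Adaptation to unknown $\Gamma$ and $\chi$ is left open.

## A Proof of Proposition 1

**Part i).** The true $\Delta$ is feasible in the inner maximization, so the conditional MSE is at most the optimal value. Zero weights show that this value is at most one. The weights $W(Z_i)$ show that its expectation is at most
$$\Gamma^2\,\mathbb E\Big\|\frac1n\sum_i\big(W(Z_i)\phi(Z_i)-\phi(Z_i')\big)\Big\|_{\mathcal H}^2+\frac{\chi}{4n}\le\frac{2\Gamma^2(\chi+1)}n+\frac\chi{4n}\le\frac{4\chi\Gamma^2}{n}.$$
Here we used that the summands are independent and centered.

**The segment model.** The following model is used repeatedly. Features lie in $[N]$, prices lie in $\{1/2,1\}$, $K(z,z')=\mathbf 1\{z=z'\}$ and $\hat r\equiv1/2$. The target policy always charges the full price $1$. Every customer buys at price $1/2$. A customer in segment $\ell$ buys at full price with probability $1/2+\Delta_\ell$, where $|\Delta_\ell|\le1/2$. Thus $\|\Delta\|_{\mathcal H}^2=\sum_\ell\Delta_\ell^2$.

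**Part ii).** Take $N=\lceil2n/\chi\rceil$ equally likely segments, and log the full price with probability $1/\chi$. Set every $\Delta_\ell$ equal to $\delta=\min\{1/2,\Gamma/\sqrt N\}$. Let $n_\ell$ count the customers in segment $\ell$, and define
$$b_\ell=\frac1n\Big(\sum_{i:Z_i=(\ell,1)}w_i-n_\ell\Big).$$

We claim that optimal weights have $b_\ell\le0$. The feasible set and the variance are invariant under changing the sign of a full-price coordinate of the candidate perturbation. In either objective, we may therefore replace that coordinate's contribution to the bias by $|b_\ell||\Delta(\ell,1)|$, taken in the adverse direction.

If $b_\ell>0$, scale down the weights at $(\ell,1)$ until $b_\ell=0$. No term of the objective increases. The bias term strictly decreases when $\Delta(\ell,1)\ne0$, and the variance strictly decreases otherwise. The feasible set is compact, so the maximum strictly decreases. This proves the claim.

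The true conditional bias is $\delta\sum_\ell b_\ell$. It is therefore at most $-\delta$ times the fraction of customers whose segment has no full-price record. This fraction has mean
$$(1-1/\chi)\big(1-1/(N\chi)\big)^{n-1}\ge1/4.$$
Hence the MSE is at least $\delta^2/16\ge c\min\{1,\chi\Gamma^2/n\}$. ∎

## B Proof of Theorem 1

Zero weights have MSE at most one. This suffices when $n<16$ or $\Gamma>n$. We also take $w^E=0$ whenever $\chi\Gamma^2\ge n\log\Gamma$. It remains to prove the bound $C\chi\Gamma^2/(n\log\Gamma)$ for Steps 1–4.

Let $\mu_0,\mu_1$ be the laws of $Z_i,Z_i'$, so that $d\mu_1=W\,d\mu_0$. The symbols $\|\cdot\|_q$ and $\langle\cdot,\cdot\rangle$ refer to $L^q(\mu_0)$ and $L^2(\mu_0)$. Put $\psi=Q^{1/2}\phi$. Then $\|\psi(z)\|_{\mathcal H}\le1$ and $\kappa(z,z')=\langle\psi(z),\psi(z')\rangle_{\mathcal H}$. Define
$$|f|_\kappa=\Big\|\int f\psi\,d\mu_0\Big\|_{\mathcal H},\qquad U=\rho W\mathbf 1\{W\le L\},\qquad V=\rho W\mathbf 1\{W>L\}.$$
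Note that $\|U\|_2^2\le\chi$ and $\|U\|_4^4\le\chi L^2$.

### B.1 Ridge Regression and Trimming

The first lemma is a two-point version of a familiar exchangeability argument for ridge regression; see Mourtada and Rosasco (2022).

**Lemma 1.** *For fixed $f\in\mathcal H$, we have $\mathbb E\|Qf\|_2^4\le C\|f\|_{\mathcal H}^4/m^2$.*

*Proof.* Let $\|f\|_{\mathcal H}=1$. Add two independent draws $Z_a,Z_b\sim\mu_0$ to the first fold. Let $Q^+$ and $\kappa^+$ be the resulting operator and kernel, and write $f_i=(Q^+f)(Z_i)$ and $\kappa^+_{ij}=\kappa^+(Z_i,Z_j)$. For $S\succeq0$ we have $(I+S)^{-1}S(I+S)^{-1}\preceq(I+S)^{-1}\preceq I$. Summing over all $m+2$ points therefore gives
$$\sum_if_i^2\le1,\qquad \sum_i(\kappa^+_{ij})^2\le1\quad\text{for each }j.\tag{2}$$

Let $G$ and $G^+$ be the $2\times2$ Gram matrices of $\kappa$ and $\kappa^+$ at $Z_a,Z_b$. The resolvent identity gives
$$(Qf)(Z_a)=(1+G_{aa})f_a+G_{ab}f_b,$$
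the symmetric formula at $Z_b$, and $G^+=I-(I+G)^{-1}$. In particular, $|G_{ab}|=\det(I+G)\,|\kappa^+_{ab}|\le4|\kappa_{ab}^+|$. The entries of $G$ and the $f_i$ are bounded by one, so
$$(Qf)(Z_a)^2(Qf)(Z_b)^2\le C\big[f_a^2f_b^2+(\kappa^+_{ab})^2(f_a^2+f_b^2)\big].$$
By (2), the bracket sums to at most $3$ over all ordered pairs of distinct indices. By exchangeability, its mean is at most $3/m^2$. The left side has mean $\mathbb E\|Qf\|_2^4$. ∎

**Lemma 2.** *We have $\mathbb E\big[\mu_1(\rho=0)^2\big]\le C\chi\Gamma/m$ and $\mathbb E|V|_\kappa^2\le C\Gamma^{-1/8}\chi/m$.*

*Proof.* Let $s(z)=\int\kappa(z,\cdot)^2d\mu_1\in[0,1]$ and $J=\int s\,d\mu_1$. By symmetry and $2W(z)W(z')\le W(z)^2+W(z')^2$,
$$J\le\int W(z)^2\,\|Q\phi(z)\|_2^2\,d\mu_0(z).$$
Minkowski's inequality and Lemma 1 give $\mathbb EJ^2\le C\chi^2/m^2$. Markov's inequality gives $\mu_1(\rho=0)\le(\tau m)^{-1}\sum_{i\in I_2}s(Z_i')$. The right side has second moment at most $\tau^{-2}\,\mathbb E(J^2+J/m)\le C\chi\Gamma/m$.

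For the second claim, let $H=\{W>L\}$, so that $\mu_1(H)\le\chi/L$. By Cauchy–Schwarz,
$$|V|_\kappa^2=\int_H\int_H\rho(z)\rho(z')\kappa(z,z')\,d\mu_1d\mu_1\le\mu_1(H)\Big(\int_H\rho s\,d\mu_1\Big)^{1/2}.$$
Given the first fold, $\hat s(z)$ has mean $s(z)$ and variance at most $s(z)/m$. If $s(z)>2\tau$, Chebyshev's inequality shows that $\rho(z)=1$ with probability at most $4/(ms(z))$. Hence $\mathbb E[\rho(z)s(z)]\le2\tau+4/m\le C\tau$ for every $z$. By Jensen's inequality,
$$\mathbb E|V|_\kappa^2\le C(\chi/L)^{3/2}\tau^{1/2}=C\Gamma^{-1/8}\chi/m.\qquad∎$$

Since $(1+k)^2\Gamma^{-1/8}\le C$, it follows that
$$\Lambda:=\chi+m(1+k)^2|V|_\kappa^2\quad\text{satisfies}\quad\mathbb E\Lambda\le C\chi.\tag{3}$$

### B.2 A Deterministic Recursion

**Lemma 3 (Energy).** *Let $T$ be a self-adjoint operator on a real Hilbert space with $0\preceq T\preceq I$. Suppose that*
$$u_j=(I-T)u_{j-1}-T\sigma_{j-1}+f_j,\qquad \sigma_j=\sigma_{j-1}+\beta u_j.$$
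*Then $\mathcal E_j=\langle u_j,(I-T)u_j\rangle+\beta^{-1}\langle\sigma_j,T\sigma_j\rangle$ satisfies*
$$\mathcal E_j+\langle u_j,Tu_j\rangle\le\mathcal E_{j-1}+2\langle f_j,u_j\rangle.$$

*Proof.* Substitute $\sigma_{j-1}=\sigma_j-\beta u_j$ in the recursion and take the inner product with $2u_j$. Then use
$$2\langle u_j,(I-T)u_{j-1}\rangle\le\langle u_j,(I-T)u_j\rangle+\langle u_{j-1},(I-T)u_{j-1}\rangle,$$
$$2\beta\langle u_j,T\sigma_j\rangle\ge\langle\sigma_j,T\sigma_j\rangle-\langle\sigma_{j-1},T\sigma_{j-1}\rangle.$$
This yields the claim with coefficient $2(1-\beta)\ge1$ on $\langle u_j,Tu_j\rangle$. ∎

The response of this recursion to a single impulse is described by the polynomials $A_0=1$, $B_0=\beta$ and
$$A_l(t)=(1-t)A_{l-1}(t)-tB_{l-1}(t),\qquad B_l(t)=B_{l-1}(t)+\beta A_l(t).$$

**Lemma 4.** *For $0\le t\le1/2$, we have $A_l(t)^2\le2$, $\ \sum_{l\ge0}tA_l(t)^2\le2$, and $|tB_l(t)|\le3\beta$.*

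*Proof.* The first two bounds follow from Lemma 3 in one dimension, whose initial energy is $1-t+\beta t\le1$. For the third, put $B_{-1}=0$ and $d_l=\beta A_l+tB_{l-1}$. The recursion gives
$$d_l-d_{l-1}=-\beta tB_{l-1}=-\beta(d_l-\beta A_l).$$
Thus $d_l$ is a convex combination of $d_{l-1}$ and $\beta A_l$. Since $d_0=\beta$, we get $|d_l|\le\sqrt2\beta$, and so $|tB_{l-1}|\le2\sqrt2\beta$. ∎

### B.3 The Weight Function

In this subsection we condition on the first two folds and write $\mathbb E_3$ for expectation over the third. Each $v_j$ is bounded by a deterministic constant, by induction, so all moments below are finite. Define
$$Tf=\alpha\int\kappa(\cdot,z)f(z)\,d\mu_0(z),\qquad M=\alpha\int\psi\otimes\psi\,d\mu_0.$$
These operators act on $L^2(\mu_0)$ and $\mathcal H$ respectively, and both lie between $0$ and $\alpha I$. They satisfy $\langle f,Tf\rangle=\alpha|f|_\kappa^2$ and $T\langle b,\psi\rangle_{\mathcal H}=\langle Mb,\psi\rangle_{\mathcal H}$.

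We can write (1) as
$$v_j+\frac{\omega_j}{L^2}v_j^3=v_{j-1}-T(y_j-a_j\rho W)-\xi_j,\tag{4}$$
where $\xi_j$ is $\alpha$ times the bracket in (1), minus its mean given the past. The $\xi_j$ are martingale differences. Define their linear response by $\eta_0=0$ and
$$\eta_j=(I-T)\eta_{j-1}-\beta T\sum_{i<j}\eta_i-\xi_j.$$
By linearity and $m\beta=k$,
$$\eta_j=-\sum_{i\le j}A_{j-i}(T)\xi_i,\qquad \bar\eta:=\frac1m\sum_{j=1}^m\eta_j=-\frac1k\sum_{i=1}^mB_{m-i}(T)\xi_i.\tag{5}$$

For a sequence $f=(f_j)$ of random functions, put
$$[f]_q=\Big(\sum_{j=1}^m\omega_j\,\mathbb E_3\|f_j\|_q^q\Big)^{1/q}.$$
We have $\sum_j\omega_j\le1$, $\sum_j\omega_ja_j^4\le C$ and $1/m\le e^k\omega_j$. Delaying a sequence by $l$ steps multiplies $[\cdot]_q$ by at most $e^{-\beta l/q}$. Hence $[y]_q\le(1+q)[v]_q$.

**Lemma 5 (Noise).** *If $\alpha$ is a sufficiently small absolute constant, then*
$$[\eta]_2\le\tfrac12\big([v]_2+1\big),\qquad[\eta]_4\le\tfrac12\big([v]_4+\chi^{1/4}\big).$$

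*Proof.* Let $\kappa_l(z,z')=\langle\psi(z),A_l(M)\psi(z')\rangle_{\mathcal H}$. This kernel is symmetric. By Lemma 4, $\kappa_l^2\le2$, and for every $z$,
$$\alpha\sum_{l\ge0}\int\kappa_l(z,\cdot)^2d\mu_0=\sum_{l\ge0}\langle\psi(z),MA_l(M)^2\psi(z)\rangle_{\mathcal H}\le2.\tag{6}$$
For nonnegative sequences $F$, define
$$(\mathcal NF)_j(z)=\alpha\sum_{i\le j}\int\kappa_{j-i}(z,\cdot)^2F_i\,d\mu_0.$$
Since $\omega_j$ is decreasing, (6) and symmetry give $[\mathcal NF]_1\le2[F]_1$. By (6) and Cauchy–Schwarz, $(\mathcal NF)^2\le2\mathcal N(F^2)$. Hence also $[\mathcal NF]_2\le2[F]_2$.

Fix $j$ and $z$. By (5), $-\eta_j(z)=\sum_{i\le j}d_i$, where $d_i$ is the conditionally centered version of
$$\alpha\big[y_i(Z_i)\kappa_{j-i}(z,Z_i)-a_i\rho(Z_i')\kappa_{j-i}(z,Z_i')\big].$$
Put $F_i=y_i^2+a_i^2W$ and $\tilde F_i=y_i^4+a_i^4W$. Then
$$\sum_i\mathbb E[d_i^2\mid\text{past}]\le2\alpha(\mathcal NF)_j(z),\qquad \sum_i\mathbb E[d_i^4\mid\text{past}]\le C\alpha^3(\mathcal N\tilde F)_j(z).$$
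Orthogonality and $\int W\,d\mu_0=1$ give $[\eta]_2^2\le4\alpha[F]_1\le C\alpha([v]_2^2+1)$.

The martingale Rosenthal inequality (Burkholder, 1973) states that
$$\mathbb E\Big(\sum_id_i\Big)^4\le C\,\mathbb E\Big(\sum_i\mathbb E[d_i^2\mid\text{past}]\Big)^2+C\sum_i\mathbb Ed_i^4.$$
It gives $[\eta]_4^4\le C\alpha^2([F]_2^2+[\tilde F]_1)\le C\alpha^2([v]_4^4+\chi)$. These constants do not depend on $\alpha$, so a small $\alpha$ proves the lemma. ∎

**Lemma 6 (Output of Step 3).** *There is a function $\bar u$ such that $\bar v=U+\bar u+\bar\eta$ and:*

*i) $\mathbb E_3|\bar u|_\kappa^2\le C\Lambda/(mk)$;*

*ii) $\mathbb E_3\|\bar v\|_2^2\le Ce^k\Lambda$ and $\mathbb E_3\|\bar v\|_4^4\le Ce^k\Lambda L^2$;*

*iii) $\mathbb E_3|\bar\eta|_\kappa^2\le Ce^k\Lambda/m$;*

*iv) if $h=\langle b,\psi\rangle_{\mathcal H}$, where $b$ is determined by the first two folds and $\|b\|_{\mathcal H}\le\Gamma$, then*
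$$\mathbb E_3\langle\bar\eta,h\rangle^2\le Ce^{k/2}L\sqrt\Lambda\,\Gamma\|h\|_2/m.$$

*Proof.* Put $u_j=v_j-\eta_j-U$, $\ \sigma_j=\beta\sum_{i=1}^ju_i$ and $\bar u=\sigma_m/k$. In particular, $u_0=-U$ and $\sigma_0=0$. By (4), these sequences satisfy the recursion of Lemma 3 with
$$f_j=a_jTV-\omega_jL^{-2}v_j^3,\qquad \mathcal E_0\le\chi.$$
The two parts of $f_j$ are controlled by
$$2a_j\langle TV,u_j\rangle\le\langle u_j,Tu_j\rangle+(1+k)^2|V|_\kappa^2,\qquad 4\langle v_j^3,u_j\rangle\ge\|v_j\|_4^4-\|\eta_j+U\|_4^4.$$
The second inequality is convexity of $t\mapsto t^4$. Summing Lemma 3 gives, for every $j\le m$ and every realization,
$$\mathcal E_j+\frac1{2L^2}\sum_{i\le j}\omega_i\|v_i\|_4^4\le\Lambda+\frac1{2L^2}\sum_{i\le j}\omega_i\|\eta_i+U\|_4^4.\tag{7}$$

By Lemma 5 and $L\ge1$, we have $[\eta+U]_4\le\frac12[v]_4+\frac32(\chi L^2)^{1/4}$. Hence $[\eta+U]_4^4\le\frac12[v]_4^4+C\chi L^2$. Taking expectations in (7), first with $j=m$ and then with general $j$, yields
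$$[v]_4^4\le C\Lambda L^2,\qquad \max_j\mathbb E_3\mathcal E_j\le C\Lambda.$$
Claim i) follows because $|\bar u|_\kappa^2\le\beta\mathcal E_m/(\alpha k^2)$.

Next, $\|u_j\|_2^2\le2\mathcal E_j$. Lemma 5 then gives $[v]_2\le C\sqrt\Lambda+\frac12([v]_2+1)$, so $[v]_2^2\le C\Lambda$. Claim ii) follows from Jensen's inequality and $1/m\le e^k\omega_j$.

For iii), the vector $\int(B_l(T)\xi_i)\psi\,d\mu_0$ is the conditionally centered version of
$$MB_l(M)\big[y_i(Z_i)\psi(Z_i)-a_i\rho(Z_i')\psi(Z_i')\big].$$
Lemma 4 gives $\|MB_l(M)\|\le3\beta$. By (5), orthogonality and $\beta/k=1/m$,
$$\mathbb E_3|\bar\eta|_\kappa^2\le\frac{18}{m^2}\sum_i\mathbb E_3\|F_i\|_1\le\frac{18e^k}m[F]_1\le\frac{Ce^k\Lambda}m,$$
where $F$ is as in the proof of Lemma 5.

For iv), let $h_l=TB_l(T)h=\langle MB_l(M)b,\psi\rangle_{\mathcal H}$. Then $\sup|h_l|\le3\beta\Gamma$ and $\|h_l\|_2\le3\beta\|h\|_2$. Also, $\langle B_l(T)\xi_i,h\rangle$ is the conditionally centered version of $y_i(Z_i)h_l(Z_i)-a_i\rho(Z_i')h_l(Z_i')$. Therefore
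$$\mathbb E_3\langle\bar\eta,h\rangle^2\le\frac2{k^2}\sum_i\mathbb E_3\int F_ih_{m-i}^2\,d\mu_0\le\frac{18\,\Gamma\|h\|_2}{m^2}\sum_i\mathbb E_3\|F_i\|_2\le\frac{18\,\Gamma\|h\|_2}{m}\,e^{k/2}[F]_2.$$
Finally, $[F]_2\le[y]_4^2+C\sqrt\chi\le CL\sqrt\Lambda$. ∎

### B.4 Completing the Proof

Let $\theta=\int\Delta\,d\mu_1$. The average $\frac1n\sum_i\Delta(Z_i')$ has mean $\theta$ and variance at most $1/n$. It therefore suffices to bound $\mathbb E(\hat\theta-\theta)^2$.

Write $\Delta-\hat\Delta=h-\zeta$, where
$$h=Q\Delta=\langle Q^{1/2}\Delta,\psi\rangle_{\mathcal H},\qquad \zeta=\sum_{i\in I_1}\big(Y_i-\Delta(Z_i)\big)\kappa(\cdot,Z_i).$$
Then $\sup|h|\le\Gamma$ and $|\langle f,h\rangle|\le\Gamma|f|_\kappa$. Given the design, the coefficients of $\zeta$ are independent and centered, with variance at most one. The operator inequality used for (2) therefore gives, for any $f$ determined by the design,
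$$\mathbb E[\zeta(z)^2\mid\text{design}]\le1,\qquad \mathbb E[\langle f,\zeta\rangle^2\mid\text{design}]\le|f|_\kappa^2.\tag{8}$$
By (3), Lemma 1 and Cauchy–Schwarz, $\mathbb E[\sqrt\Lambda\,\|h\|_2]\le C\Gamma\sqrt{\chi/m}$. Our choices of $k$ and $L$ then give
$$e^{k/2}L\,\Gamma\,\mathbb E\big[\sqrt\Lambda\,\|h\|_2\big]/m\le C\chi\Gamma^{2-1/24}/m.\tag{9}$$

Given the first three folds, the mean of $\hat\theta-\theta$ equals
$$-\int(1-\rho)\Delta\,d\mu_1+\langle\bar u-V,h\rangle+\langle\bar\eta,h\rangle-\langle\bar u+\bar\eta-V,\zeta\rangle.$$
The second moments of these four terms are bounded as follows.

1. The first is at most $C\chi\Gamma/m$, by $|\Delta|\le1$ and Lemma 2.
2. The second is at most $C\chi\Gamma^2/(mk)$, by Lemma 6 i) and (3).
3. The third is at most $C\chi\Gamma^{2-1/24}/m$, by Lemma 6 iv) and (9).
4. The fourth is at most $Ce^k\chi/m$, by (8), Lemma 6 i) and iii), and (3).

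The conditional variance of $\hat\theta$ is at most
$$\frac Cm\int(W+\bar v^2)(1+h^2+\zeta^2)\,d\mu_0.$$
By (8) and $\|h\|_4^2\le\Gamma\|h\|_2$, its expectation is at most
$$\frac Cm\,\mathbb E\Big[1+\|\bar v\|_2^2+\big(\sqrt\chi+\|\bar v\|_4^2\big)\Gamma\|h\|_2\Big]\le\frac{C\chi}m\big(e^k+\Gamma^{2-1/24}\big),$$
where we used Lemma 6 ii), (3) and (9). Since $e^k=e\,\Gamma^{1/12}$, we conclude that
$$\mathbb E(\hat\theta-\theta)^2\le\frac{C\chi}m\Big(\frac{\Gamma^2}k+\Gamma^{2-1/24}\Big)\le\frac{C\chi\Gamma^2}{n\log\Gamma}.\qquad∎$$

## C Proofs of Theorem 2 and Corollary 1

We use the moment-matching method of Wu and Yang (2019), which Ma et al. (2021) and Zeng et al. (2024) apply to related problems. Here the bound on statistical distance retains a factor $\delta^2$, so about $\log\Gamma$ matched moments suffice however large $n$ is. From now on, $k$ denotes a positive integer.

**Lemma 7.** *There are absolute constants $C_0,c_0>0$ with the following property. Suppose that*
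$$N\ge C_0k(k+n/\chi),\qquad 0<\delta\le1/2,\qquad N\delta^2\le e^{2k}.$$
*In the segment model with i.i.d. customers, every estimator has MSE at least $c_0\delta^2$ on some instance with $W\le\chi$ and $\max_\ell|\Delta_\ell|\le\delta$.*

*Proof.* Suppose first that $n$ is below an absolute constant. Put all customers in one segment, log each price with probability $1/2$, and take $\Delta_1=\pm\delta$. With probability $2^{-n}$ the full price is never logged, so the worst-case MSE is at least $2^{-n}\delta^2$. We may thus assume that $n$ is large.

*The prior.* Let $R=1+10k^2$. No polynomial $q$ of degree at most $k$ is uniformly within less than $1/8$ of $1/t$ on $[1,R]$. Otherwise $q(1)-q(2)>1/4$, whereas Markov's polynomial inequality gives
$$\sup|q'|\le\frac{2k^2}{R-1}\sup|q|\le\frac9{40}.$$
By the Hahn–Banach and Riesz theorems, there is a signed measure $\nu$ on $[1,R]$ of total variation one that annihilates these polynomials and has $\int t^{-1}d\nu\ge1/8$.

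Define a pair $(X,S)$ as follows. With mass $|\nu|(dt)/t$, set $X=t$ and let $S\in\{\pm1\}$ be the sign of $\nu$ at $t$. Put the remaining mass at $(1,0)$. Then
$$1\le X\le R,\quad \mathbb EX\le2,\quad \mathbb EX^2\le R+1,\quad \mathbb ES\ge\tfrac18,\quad \mathbb E[SX^j]=0\ \ (1\le j\le k).$$

Draw independent copies $(X_\ell,S_\ell)$ for $\ell\in[N]$. Give segment $\ell$ probability proportional to $X_\ell+\chi-1$, and log the full price there with probability $X_\ell/(X_\ell+\chi-1)$. Then $W\le\chi$, which implies Assumption 2. Under hypothesis $\pm$, set $\Delta_\ell=\pm\delta S_\ell$. We have
$$\theta:=\int\Delta\,d\mu_1=\pm\delta\,\frac{\sum_\ell S_\ell(X_\ell+\chi-1)/\chi}{\sum_\ell(X_\ell+\chi-1)/\chi}.$$
The summands in the numerator have mean at least $1/16$, and those in the denominator have mean at most $3/2$. All have variance at most $Ck^2$. For large $C_0$, Chebyshev's inequality shows that the ratio is at least $1/64$ with probability at least $0.99$.

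*Indistinguishability.* Given the parameters, draw a Poisson number of customers with mean $\frac{2n}{N\chi}\sum_\ell(X_\ell+\chi-1)\ge2n$. The counts in the $2N$ cells are then independent Poisson variables. The data at price $1/2$ have a law that does not depend on the parameters, and neither does the ordering of customers given the cell data. The full-price count in a segment has mean $\lambda=2nX/(N\chi)$, where
$$\mathbb E\lambda\le4/C_0,\qquad \lambda\le22k/C_0.$$

Let $\mathbb P_\pm$ be the marginal law of one segment's full-price count and purchases. Write $\pi_j(\lambda)=e^{-\lambda}\lambda^j/j!$, and let $b_\pm^j$ be the law of $j$ independent Bernoulli$(1/2\pm\delta)$ variables. On the event that the count is $j$,
$$\mathbb P_+-\mathbb P_-=\mathbb E[S\pi_j(\lambda)]\,(b_+^j-b_-^j),\qquad \mathbb P_++\mathbb P_-\ge\mathbb E[|S|\pi_j(\lambda)]\,(b_+^j+b_-^j).$$
The squared Hellinger distance $H^2(a,b)=\sum(\sqrt a-\sqrt b)^2$ is subadditive over products and satisfies $H^2\le\sum(a-b)^2/(a+b)\le2H^2$. Since $H^2(b_+^1,b_-^1)\le8\delta^2$,
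$$H^2(\mathbb P_+,\mathbb P_-)\le16\delta^2\sum_{j\ge1}j\,\big|\mathbb E[S\pi_j(\lambda)]\big|.$$

Expand $\pi_j$ in powers of $\lambda$. The terms of degree at most $k$ vanish in expectation. For large $C_0$, the last sum is therefore at most
$$\sum_{i>k}\frac{2^{i-1}\,\mathbb E\lambda^i}{(i-1)!}\le\mathbb E\lambda\sum_{i\ge k}\Big(\frac{44e}{C_0}\Big)^i\le\frac{8e^{-2k}}{C_0}.$$
Over all $N$ segments, the squared Hellinger distance is at most $128/C_0$. For large $C_0$, the total variation distance between the two hypotheses is thus at most $0.1$.

*Reduction to testing.* Suppose an estimator has MSE below $c_0\delta^2$ on all these instances. Subtracting $1/2$ from it gives an estimator of $\theta$ with MSE at most $2(c_0+1/n)\delta^2$. For small $c_0$ and large $n$, its error is below $\delta/64$ with probability at least $0.9$.

The Poisson sample contains at least $n$ customers with probability at least $0.99$. Apply the estimator to the first $n$ of them and report its sign. This test errs with probability at most $0.12$ under each hypothesis, which contradicts the total variation bound. ∎

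*Proof of Theorem 2.* Apply Lemma 7 with
$$k=\lceil\log\Gamma\rceil,\qquad N=\lceil C_0k(k+n/\chi)\rceil,\qquad \delta=\min\{1/2,\Gamma/\sqrt N\}.$$
Then $\|\Delta\|_{\mathcal H}^2\le N\delta^2\le\Gamma^2\le e^{2k}$. Moreover, $\delta^2\ge c\min\{1,\Gamma^2/k^2,\chi\Gamma^2/(nk)\}$, and $\Gamma\ge k$. ∎

*Proof of Corollary 1.* By John's ellipsoid theorem, the given space has a Hilbert norm with $\sup|f|\le\|f\|_{\mathcal H}\le\sqrt d\,\sup|f|$. Its reproducing kernel satisfies $K(z,z)\le1$, and $\|\Delta\|_{\mathcal H}\le\sqrt d$. Apply Theorem 1 with $\Gamma=\sqrt d$. For the converse, take the span of the full-price segment indicators, and apply Lemma 7 with $N=d$, $\delta=1/2$ and $k=\lceil\log d\rceil$. ∎

## D Proofs of Propositions 2 and 3

*Proof of Proposition 2.* We correlate unknown propensities with outcomes, following an idea of Robins and Ritov (1997). Let $x_i=i$, and divide the customers into $N=\lceil n/\lfloor\chi\rfloor\rceil$ segments of size at most $\chi$. Use the kernel, reference and target of the segment model, applied to segment labels. Let $\delta=\min\{1/2,\Gamma/\sqrt N\}$.

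Independently for each customer, draw a full-price propensity $e_i$ and a sign $s_i$:
$$(e_i,s_i)=\begin{cases}(1,-1)&\text{with probability }1/(\chi+1),\\(1/\chi,\,1)&\text{otherwise.}\end{cases}$$
Let $S_\ell$ be the product of the signs in segment $\ell$. Under hypothesis $\pm$, set $\Delta_\ell=\pm\delta S_\ell$. Assumptions 1 and 2 hold for every draw.

Since $\mathbb E[s_ie_i]=0$, the sign $S_\ell$ is uniform given any pattern of logged prices that includes a full-price offer in segment $\ell$. If there is no such offer, the purchases in that segment do not depend on $\Delta_\ell$. The data therefore have the same marginal law under both hypotheses.

However, $\mathbb ES_\ell\ge\big(\frac{\chi-1}{\chi+1}\big)^\chi\ge1/9$. The means of $\mathcal R$ under the two hypotheses thus differ by at least $2\delta/9$, while any estimator has the same mean under both. Its worst-case MSE is at least $\delta^2/81\ge c\min\{1,\chi\Gamma^2/n\}$. ∎

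*Proof of Proposition 3.* Use the segment model with
$$k=\lceil\log(2C_0B/c_0)\rceil,\qquad N=\lceil C_0k(k+n/\chi)\rceil,\qquad \delta_0=e^k/\sqrt N,\qquad \delta=\Gamma/\sqrt N.$$
For large $n$, we have $\delta_0,\delta\le1/2$ and $N\le3C_0kn/\chi$. Lemma 7 gives an instance of amplitude $\delta_0$ on which the MSE is at least $c_0\delta_0^2$.

The law of honest weights does not depend on $\Delta$, so the assumed bound on the weights applies to this instance. It gives $\mathbb E\,\mathrm{Var}\le B\chi/(4n)\le c_0\delta_0^2/2$, and hence $\mathbb E\,\mathrm{Bias}^2\ge c_0\delta_0^2/2$.

Now multiply $\Delta$ by $\delta/\delta_0$. The new instance satisfies Assumptions 1–3, and the bias is multiplied by the same factor. Its MSE is at least $c_0\delta^2/2\ge c\chi\Gamma^2/(n\log B)$. ∎
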